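# Exact Reward Conditions for the Convergence of Q-Learning with Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** TE/KE-$Q$-Learning, due to Waltz and Okhrin, counters maximization bias by weighting action-values according to two-sample test statistics. It is known to converge in discounted problems with bounded rewards. We determine exactly how far boundedness can be relaxed, and we also cover stochastic shortest path problems. Reward tails of order $z^{-4}$ guarantee convergence for all Robbins–Monro learning rates, and no weaker condition on the reward law does. For deterministic or monotone rates, the exact condition is a finite variance. Without it, the algorithm can converge to the values of the uniformly random policy on data from which $Q$-Learning recovers the optimal ones. For rates $c(n+n_0)^{-\beta}$, we find the critical moment, which has a phase transition at $\beta=1$, $c=1/2$. For $\beta<1$, we also find the exact almost sure order of the error. Finally, a small change to the variance estimate makes the algorithm as tolerant of heavy tails as $Q$-Learning.

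*Keywords:* $Q$-learning, two-sample testing, almost sure convergence, heavy tails, stochastic shortest path

## 1. Introduction

How much noise a recursive average can tolerate is a classical question, studied by Robbins and Monro (1951), Jamison et al. (1965), and Li (1994), among others. In reinforcement learning, it arises for $Q$-Learning (Watkins and Dayan, 1992), which converges when the rewards have finite variance (Tsitsiklis, 1994; Yu and Bertsekas, 2013). The target of this algorithm contains a maximum of noisy estimates and therefore tends to be too large (van Hasselt, 2010).

D'Eramo et al. (2016) replaced the maximum by a weighted mean whose weights depend on estimated variances. Waltz and Okhrin (2024) derived such weights from two-sample tests, obtaining the $T$-Estimator (TE) and its kernel generalization, the $K$-Estimator (KE). Their Theorem 1 states that TE/KE-$Q$-Learning converges almost surely in finite discounted problems with bounded rewards and possibly random Robbins–Monro learning rates. To our knowledge, this is still the strongest guarantee for the algorithm. It gives no rate, and it excludes both tabular environments of their paper, which are undiscounted.

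One might expect the algorithm to converge whenever $Q$-Learning does. We show that this is false and find the conditions that are needed instead. The estimated variance of an action-value is a product of two factors. A large reward inflates the first, and a large learning rate inflates the second. The two events need not coincide, so the product can explode while every running mean converges. The tests then lose their power, and poor actions re-enter the target. This mechanism yields necessary and sufficient reward conditions for three classes of learning rates.

Section 2 describes the setting. Section 3 states the exact conditions, Section 4 treats the speed of convergence, and Section 5 modifies the variance estimate. Section 6 discusses related literature, and Section 7 concludes. The theorems are proved in the appendices.

## 2. Q-Learning with Two-Sample Testing

### 2.1 Problem Definition

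Consider a Markov decision process (MDP) with a finite set $\mathcal X$ of non-terminal state-action pairs and at most $M$ actions per state. A pair $x$ produces a reward $R(x)$, with $\mathrm E|R(x)|<\infty$, and a successor $S(x)$ with law $P(\cdot\mid x)$. The two may be dependent. The successor may be a terminal state, at which every table is zero by convention. We write $\|\cdot\|$ for the maximum norm and define the Bellman operator by
$$(HQ)(x)=\mathrm E\big[R(x)+\gamma\max_a Q(S(x),a)\big].$$

A deterministic stationary policy is *proper* if it terminates almost surely from every state. We always assume:

**(A)** Either $\gamma\in[0,1)$, or $\gamma=1$, a proper policy exists, and every improper one has expected total reward $-\infty$ from some state.

Then $H$ has a unique fixed point $Q^*$, and $H^nQ\to Q^*$ for every $Q$. For $\gamma=1$, this is due to Bertsekas and Tsitsiklis (1991). Put $V^*(s)=\max_aQ^*(s,a)$.

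At time $t=0,1,\dots$, a pair $x_t$ and a learning rate $\tau_t\in[0,1]$ are chosen, both measurable with respect to the history $\mathcal F_t$. Given $\mathcal F_t$ and $x_t=x$, the observation $(r_t,s_t')$ has the law of $(R(x),S(x))$. The visiting rule is arbitrary, except that **every pair is visited infinitely often** almost surely. We set $\tau_t(x)=\tau_t\mathbf 1\{x_t=x\}$.

### 2.2 Algorithm

A *kernel* is a nondecreasing function $\kappa:(-\infty,0]\to[0,1]$, normalized by $\kappa(0)=1$, with limit $\kappa(-\infty)=0$. The TE with significance level $\alpha$ uses $\kappa(z)=\mathbf 1\{z\ge\Phi^{-1}(\alpha)\}$, where $\Phi$ is the standard Gaussian cdf. For a maximizer $a^*$ of $Q_t(s,\cdot)$, let
$$T_t(s,a)=\frac{Q_t(s,a)-Q_t(s,a^*)}{\sqrt{v_t(s,a)+v_t(s,a^*)}},\qquad 
y_t=r_t+\gamma\,\frac{\sum_a\kappa(T_t(s_t',a))\,Q_t(s_t',a)}{\sum_a\kappa(T_t(s_t',a))}.$$
The statistic is $0$ if its numerator vanishes and $-\infty$ if only its denominator does. The tables change only at $x_t$, where
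$$
\begin{aligned}
Q_{t+1}&=(1-\tau_t)Q_t+\tau_ty_t, &\sigma^2_{t+1}&=(1-\tau_t)\big[\sigma_t^2+\tau_t(y_t-Q_t)^2\big],\\
\omega_{t+1}&=(1-\tau_t)\omega_t+\tau_t, &\rho_{t+1}&=(1-\tau_t)^2\rho_t+\tau_t^2 .
\end{aligned}\tag{1}
$$
The variance estimate is $v_t=\rho_t\sigma_t^2/\omega_t^2$. Initially, $Q_0$ is arbitrary, $\sigma_0^2>0$, and $\omega_0,\rho_0\in(0,1]$. These are the recursions of Waltz and Okhrin (2024), who take the variance estimate from D'Eramo et al. (2019).

A kernel is *non-degenerate* if $\kappa(z)>0$ for some $z<0$. This includes the TE for every $\alpha\in(0,0.5)$. The only degenerate kernel gives ordinary $Q$-Learning.

For the converse results, a variance estimate must be able to affect some target. We call $x=(s,a)$ *exposed* if both of the following hold:

- $\gamma P(s\mid x^-)>0$ for some pair $x^-\ne x$.
- The action $a$ is suboptimal, or it is the only optimal action among at least two.

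For $\gamma>0$, all pairs are exposed if every state can be entered from another state and has several actions, exactly one of them optimal.

The difference from the $Q$-Learning target is the *deficit*
$$d_t=r_t+\gamma\max_aQ_t(s_t',a)-y_t\ \ge 0 .$$
The next lemma bounds it even when actions are tied, in which case the test statistics need not diverge.

**Lemma 1.** *(i) Let $g_a=\max_bQ_t(s_t',b)-Q_t(s_t',a)$. For every $L>0$,*
$$d_t\le\sum_ag_a\,\kappa(T_t(s_t',a))\le M\Big[L\sqrt{2\|v_t\|}+2\kappa(-L)\|Q_t\|\Big].$$
*(ii) If $Q_t\to Q^*$ and $x=(s,a)$ is exposed, there are $\varepsilon,C>0$ such that, for large $t$,*
$$d_t\ge\varepsilon\,\kappa\big(-C/\sqrt{v_t(x)}\big)\,\mathbf 1\{s_t'=s\}.$$

*Proof.* The deficit equals $\gamma\sum_ag_a\kappa(T_t(s'_t,a))$ divided by a number in $[1,M]$. If $g_a>L\sqrt{2\|v_t\|}$, then $T_t(s_t',a)<-L$. Since $g_a\le2\|Q_t\|$, this proves (i).

For (ii), choose a suboptimal action $b$ at $s$, taking $b=a$ if possible. Otherwise $a^*=a$ for large $t$. In both cases, the denominator of $T_t(s,b)$ is eventually at least $\sqrt{v_t(x)}$, and the numerator has a negative limit. Keeping only the term of $b$ gives the claim. ∎

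## 3. On the Role of Reward Tails

### 3.1 General Learning Rates

We call the learning rates *Robbins–Monro* if $\sum_t\tau_t(x)=\infty$ and $\sum_t\tau_t(x)^2<\infty$ almost surely for every $x$. As in the theorem of Waltz and Okhrin, they may be random. Our main result gives the weakest condition that can replace bounded rewards in that theorem.

**Theorem 1.** *Suppose that:*

1. *The MDP is finite and satisfies (A).*
2. *Every pair is visited infinitely often.*
3. *The learning rates are Robbins–Monro.*
4. *For every pair, $\mathbb P(|R(x)|>z)=O(z^{-4})$ as $z\to\infty$.*

*Then $\mathbb P(Q_t\to Q^*)=1$ for every kernel.*

*Conversely, assume conditions 1 and 2, let the kernel be non-degenerate, and let condition 4 fail at an exposed pair. Then there are positive Robbins–Monro rates for which $\mathbb P(Q_t\to Q^*)=0$.*

*Proof.* See Appendix C.1. ∎

### 3.2 Deterministic and Monotone Learning Rates

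The rates in the converse increase after a large reward. Excluding this behavior lowers the requirement. Let $\lambda_n(x)$ be the rate used at the $n$-th visit to $x$.

**Theorem 2.** *(a) Let the rates be Robbins–Monro, and let each sequence $(\lambda_n(x))_n$ be deterministic or nonincreasing. If all rewards have finite variance, then $Q_t\to Q^*$ almost surely.*

*(b) For every MDP, there is a deterministic nonincreasing sequence $(\lambda_n)$, with $\sum\lambda_n=\infty$ and $\sum\lambda_n^p<\infty$ for all $p>1$, such that the following hold when it is used at every pair:*

- *$Q$-Learning converges to $Q^*$ almost surely.*
- *If the kernel is non-degenerate and an exposed pair has infinite reward variance, then $\mathbb P(Q_t\to Q^*)=0$.*
- *If $\gamma<1$, the kernel is continuous at $0$, and all reward variances are infinite, then $Q_t$ converges almost surely to the action-values of the uniformly random policy.*

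*Proof.* See Appendix C.2. ∎

The last statement applies to the Gaussian kernel and to every TE with $\alpha<0.5$.

### 3.3 Polynomial Learning Rates

Now let every pair use
$$\lambda_n=c\,(n+n_0)^{-\beta},\qquad c>0,\quad n_0\ge0,\quad 0<\beta\le1,\quad\lambda_1\le1.\tag{2}$$
These rates are not square summable when $\beta\le1/2$. Define
$$\psi(z)=\begin{cases}z^{1/\beta},&\beta<1\text{ or }c>1/2,\\ z\sqrt{\log(2+z)},&\beta=1,\ c=1/2,\\ z^{2/(1+2c)},&\beta=1,\ c<1/2.\end{cases}$$

Let $N_t(x)$ count the visits to $x$ before time $t$. Exploration is *steady* if, almost surely, $\liminf_t[N_{(1+\varepsilon)t}(x)-N_t(x)]/t>0$ for all $x$ and $\varepsilon>0$. By the martingale strong law, this holds if each pair always has conditional probability at least $p>0$ of being visited within a fixed number of steps. Steadiness implies $N_t(x)\asymp t$, where $\asymp$ denotes equality up to constant factors.

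**Theorem 3.** *Let the rates be given by (2).*

*(a) If $\mathrm E\psi(|R(x)|)<\infty$ for every $x$, then $\mathbb P(Q_t\to Q^*)=1$.*

*(b) If the kernel is non-degenerate, exploration is steady, and $\mathrm E\psi(|R(x)|)=\infty$ at an exposed pair, then $\mathbb P(Q_t\to Q^*)=0$.*

*Proof.* See Appendix C.3. ∎

### 3.4 Discussion

Table 1 collects the conditions. Its $Q$-Learning column follows from Theorem 5 below with the degenerate kernel.

| Learning rates | Sufficient for $Q$-Learning | Exact for TE/KE-$Q$-Learning |
|---|---|---|
| All Robbins–Monro | tails $O(z^{-2})$ | tails $O(z^{-4})$ |
| All deterministic or nonincreasing Robbins–Monro | tails $O(z^{-2})$ | $\mathrm ER^2<\infty$ |
| (2) with $\beta<1$ or $c>1/2$ | $\mathrm E\lvert R\rvert^{1/\beta}<\infty$ | $\mathrm E\lvert R\rvert^{1/\beta}<\infty$ |
| (2) with $\beta=1$, $c=1/2$ | $\mathrm E\lvert R\rvert<\infty$ | $\mathrm E\big[\lvert R\rvert\sqrt{\log(2+\lvert R\rvert)}\big]<\infty$ |
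| (2) with $\beta=1$, $c<1/2$ | $\mathrm E\lvert R\rvert<\infty$ | $\mathrm E\lvert R\rvert^{2/(1+2c)}<\infty$ |

*Table 1: Reward conditions for almost sure convergence.*

Three consequences deserve mention.

1. *The conditions are exact for a fixed problem.* When all pairs are exposed, each theorem is an equivalence for that MDP and any non-degenerate kernel, with steady exploration in Theorem 3.
2. *A smaller learning rate can destroy convergence.* The rate $1/n$ needs only a finite mean, while $1/(4n)$ needs a moment of order $4/3$.
3. *The positive statements extend to other weighted targets.* Their proofs use only that the target is a convex combination in which action $a$ has weight at most $\kappa(T_t(s,a))$. The exact Gaussian weights of D'Eramo et al. (2016) are at most $\Phi(T_t(s,a))$. Weighted $Q$-Learning with the variance estimate $v_t$ is therefore covered.

## 4. Speed of Convergence

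Let $Q_t^{\mathrm{ME}}$ denote $Q$-Learning run from $Q_0$ with the same observations and rates. Put $\varsigma^2(x)=\operatorname{Var}[R(x)+\gamma V^*(S(x))]$.

**Theorem 4.** *Assume (2) with $\beta<1$, steady exploration, and $\mathrm E|R(x)|^{2/\beta}<\infty$ for all $x$. Let $\kappa(-z)=O(z^{-\nu})$ as $z\to\infty$ for some $\nu>0$, and set*
$$h(t)=t^{-\beta/2}\sqrt{\log t}+t^{-\beta\nu/2}.$$
*The following hold almost surely.*

*(a) $\|Q_t-Q^*\|=O(h(t))$.*

*(b) $0\le Q_t^{\mathrm{ME}}-Q_t=O(t^{-\beta\min(\nu,1)/2})$. If optimal actions are unique, the bound is $O(t^{-\beta\nu/2})$.*

*(c) If $\kappa(-z)\asymp z^{-\nu}$ and $\varsigma(x)>0$ at an exposed pair, then $\liminf_tt^{\beta\nu/2}\|Q_t^{\mathrm{ME}}-Q_t\|>0$.*

*(d) $\limsup_t\|Q_t-Q^*\|/h(t)>0$ under the assumptions of (c), and also whenever $\nu\ge1$ and $\varsigma(x)>0$ at some pair.*

*Proof.* See Appendix D. ∎

The TE and the Gaussian kernel thus retain the rate of $Q$-Learning, even with tied actions. A kernel given by the cdf of a $t$-distribution retains it in general exactly when there is at least one degree of freedom.

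## 5. A Modified Variance Estimate

The product $\rho_t\sigma_t^2$ combines a squared residual with learning rates from other visits. We can avoid this by giving each residual its own squared weight, as in the sandwich estimator of White (1980). At $x_t$, use
$$v_{t+1}=(1-\tau_t)^2v_t+\tau_t^2(y_t-Q_t)^2,\qquad v_0\ge0.\tag{3}$$

**Theorem 5.** *With (3) and any kernel, $Q_t\to Q^*$ almost surely in each of these cases:*

*(i) The rates are Robbins–Monro, and $\mathbb P(|R(x)|>z)=O(z^{-2})$ for all $x$.*

*(ii) The rates are given by (2), and $\mathrm E|R(x)|^{1/\beta}<\infty$ for all $x$.*

*If the respective reward condition fails at any pair, then convergence has probability zero, for suitable Robbins–Monro rates in (i) and for the given rates in (ii).*

*Proof.* See Appendix E. ∎

In these two classes of rates, every kernel therefore has exactly the reward requirements of $Q$-Learning.

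## 6. Related Works

The closest result is the theorem of Waltz and Okhrin (2024). Its proof treats the deficit as a vanishing perturbation of $Q$-Learning, using a lemma of Singh et al. (2000), and we keep this decomposition. Barber (2023) argues similarly for a prescribed smoothing schedule and bounded rewards. Yu and Bertsekas (2013) proved boundedness of ordinary $Q$-Learning in shortest path problems. The KE target depends on additional random tables and can be discontinuous, so we give a separate argument. It uses a constant perturbation of the rewards, a familiar device for such problems (Bertsekas and Yu, 2016), and the subtraction of a noise average, as in Tsitsiklis (1994).

For stochastic approximation without estimated variances, Wang et al. (1996) give pathwise necessary and sufficient noise conditions. Li (1994) shows that a moment of order $1/\beta$ is exact for i.i.d. noise and rates $n^{-\beta}$, and Nguyen et al. (2026) study the trade-off between moments and step sizes for nonlinear recursions. Lemma 2(ii) below belongs to this line of work and is proved only for completeness. The additional thresholds in Table 1 come from the variance estimate, which is absent from those models.

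Almost sure rates for $Q$-Learning and stochastic approximation were obtained by Szepesvári (1997), Pelletier (1998), and Liu et al. (2026). The first term of $h$ is the usual fluctuation order, while the second is specific to the KE. Wang (2026) uses a coupling similar to that of Theorem 4(b) to compare $Q$-Learning with policy evaluation.

## 7. Conclusion

We replaced the assumption of bounded rewards for TE/KE-$Q$-Learning by exact conditions, extended convergence to shortest path problems, and identified the order of the error. The sensitivity to heavy tails comes from the variance recursion, and (3) removes it. All results are tabular and asymptotic. Finite-sample bounds and an empirical comparison of the two variance estimates remain open.

## Appendix A. Running Averages

Constants $C$ and $\varepsilon$ may change between lines and, in pathwise arguments, depend on the path. For a sequence $(f_t)$, define
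$$\langle f\rangle_0(x)=0,\qquad\langle f\rangle_{t+1}(x)=(1-\tau_t(x))\langle f\rangle_t(x)+\tau_t(x)f_t .$$

When a pair is fixed, the index $n$ counts its visits. Thus $(R_n,S_n)$ is its $n$-th observation, and $\rho_n,\sigma_n^2,\langle f\rangle_n$ are the values after that visit. We write $\mathrm E_n$ for expectation given the history at the visit, which includes $\lambda_n$. Visit times are finite stopping times, so $(R_n,S_n)$ is independent of this history, and the observations are i.i.d.

We use three elementary facts for $\sum\lambda_n=\infty$ and $Y_n\ge0$.

**(E1)** If $Y_n\le(1-\lambda_n)Y_{n-1}+\lambda_no(1)+e_n$ with summable $e_n\ge0$, then $Y_n\to0$. This follows by unrolling the recursion from a large index.

**(E2)** If $\sum\lambda_nf_n$ converges, then $\langle f\rangle_n\to0$. To see this, apply (E1) to $|\langle f\rangle_n+\sum_{j>n}\lambda_jf_j|$.

**(E3)** Assume (2) with $\beta<1$, and let $h_n>0$ satisfy $h_{n-1}/h_n=1+O(1/n)$. If $Y_n\le(1-\lambda_n)Y_{n-1}+\lambda_nO(h_n)$, then $Y_n=O(h_n)$, and likewise with $o$ in place of $O$. Indeed, the recursion for $Y_n/h_n$ eventually has coefficient at most $1-\lambda_n/2$.

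We also use the theorem of Robbins and Siegmund (1971). Let $Y_{n-1},a_n,b_n$ be nonnegative and determined by the history at visit $n$. If $\mathrm E_nY_n\le Y_{n-1}-a_n+b_n$ and $\sum b_n<\infty$ almost surely, then $Y_n$ converges and $\sum a_n<\infty$ almost surely. In particular, a nonnegative adapted series converges if the series of its conditional means does.

**Lemma 2.** *Let $f_n=f(R_n,S_n)$. Assume either (i) Robbins–Monro rates and $\mathbb P(|f_1|>z)=O(z^{-2})$, or (ii) rates (2) and $\mathrm E|f_1|^{1/\beta}<\infty$. Then $\lambda_nf_n\to0$ and $\langle f\rangle_n\to\mathrm Ef_1$ almost surely.*

*Proof.* First consider (ii) with $\beta=1$. Integrability gives $f_n/n\to0$, so $f_n$ eventually equals $\tilde f_n=f_n\mathbf 1\{|f_n|\le n\}$. Since $\sum n^{-2}\mathrm E\tilde f_n^2\le C\,\mathrm E|f_1|$, the series $\sum\lambda_n(\tilde f_n-\mathrm E\tilde f_n)$ converges. Now use (E2) and $\mathrm E\tilde f_n\to\mathrm Ef_1$.

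In the other cases, $\mathrm E|f_1|^{1+\theta}<\infty$ for some $\theta\in(0,1)$. For a large integer $m$, both $\lambda_n^{1+m\theta}$ and
$$e_n=\mathrm E_n\min(1,|\lambda_nf_n|^{2m})$$
are summable. In case (i), integrating the tail gives $e_n\le C\lambda_n^2$. In case (ii), use $\sum_n\min(1,|\lambda_nz|^{2m})\le C(1+|z|^{1/\beta})$.

It follows that $\lambda_nf_n\to0$. Hence $f_n$ eventually equals $\tilde f_n=f_n\mathbf 1\{\lambda_n|f_n|\le1\}$. Also $\mathrm E_n\tilde f_n\to\mathrm Ef_1$, since $\lambda_n\to0$. It remains to show that $D_n\to0$, where $D_0=0$ and
$$D_n=(1-\lambda_n)D_{n-1}+\eta_n,\qquad\eta_n=\lambda_n(\tilde f_n-\mathrm E_n\tilde f_n).$$
We have $\mathrm E_n\eta_n=0$, $\mathrm E_n\eta_n^2\le C\lambda_n^{1+\theta}$, and $\mathrm E_n\eta_n^{2m}\le Ce_n$. Taylor's formula and Young's inequality give
$$
\begin{aligned}
\mathrm E_nD_n^{2m}&\le(1-\lambda_n)D_{n-1}^{2m}+C\lambda_n^{1+\theta}D_{n-1}^{2m-2}+Ce_n\\
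&\le(1-\lambda_n/2)D_{n-1}^{2m}+C\lambda_n^{1+m\theta}+Ce_n .
\end{aligned}
$$
So $D_n^{2m}$ converges and $\sum\lambda_nD_{n-1}^{2m}<\infty$. The limit must be zero. ∎

## Appendix B. Pathwise Lemmata

This appendix concerns one fixed sample path. We say that **(P)** holds at $x$ if
$$\sum_t\tau_t(x)=\infty,\qquad\langle r\rangle_t(x)\to\mathrm ER(x),\qquad\langle\mathbf 1\{s'=s\}\rangle_t(x)\to P(s\mid x)\ \text{ for all }s.$$
Without qualification, (P) means that this holds at every pair. For a time interval $I$, write $\Pi_x(I)=\prod_{t\in I}(1-\tau_t(x))$. Further, set
$$\Delta_t=Q_t-Q^*,\qquad B_t=1+\max_{j\le t}\|\Delta_j\|,\qquad\xi_t=r_t+\gamma V^*(s_t')-Q^*(x_t).$$
If (P) holds at $x$, then $\langle\xi\rangle_t(x)\to0$. For a table $G$, let $G^+$ be its positive part and $G^\vee(s)$ its maximum over the *optimal* actions at $s$.

We first construct a weight function. For $\gamma=1$, (A) implies that every non-terminal recurrent class of a deterministic stationary policy has negative mean reward. Otherwise, following that policy on the class and a proper policy elsewhere would be improper, with expected partial returns bounded below from every state. Conversely, a negative mean gives total reward $-\infty$ on the class. There are finitely many such classes, so (A) remains valid when a small $\delta>0$ is added to the rewards of all pairs in $\mathcal X$. For $\gamma<1$, this is immediate.

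There is thus a table with $Q^\delta=HQ^\delta+\delta$. By monotonicity, $Q^\delta\ge H^nQ^\delta\to Q^*$. Subtracting the two Bellman equations shows that $u=(Q^\delta-Q^*)/\delta$ satisfies
$$u(x)\ge1+\gamma\sum_sP(s\mid x)u^\vee(s)\ge1 .$$
Put $\zeta_t=\gamma u^\vee(s_t')-\gamma\sum_sP(s\mid x_t)u^\vee(s)$ and $u_t=u+\langle\zeta\rangle_t$. Under (P), there is $t_0$ with $\|\langle\zeta\rangle_t\|\le1/2$ for $t\ge t_0$. For these $t$, we have $1/2\le u_t\le U:=\|u\|+1/2$ and
$$
\begin{aligned}
u_{t+1}(x_t)&=(1-\tau_t)u_t(x_t)+\tau_t[u(x_t)+\zeta_t]\\
&\ge(1-\tau_t)u_t(x_t)+\tau_t\big[\gamma u_t^\vee(s_t')+\tfrac12\big].
\end{aligned}\tag{4}
$$

**Lemma 3.** *Assume (P). Let the tables $G_t$ change only at $x_t$ and satisfy, for large $t$ and some $e_t\ge0$,*
$$G_{t+1}(x_t)\le(1-\tau_t)G_t(x_t)+\tau_t\big[\gamma G_t^\vee(s_t')+e_t\big].\tag{5}$$
*Put $\mu_t=\max_xG_t^+(x)/u_t(x)$ for $t\ge t_0$.*

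*(i) For large $t$, $\mu_{t+1}\le\max(\mu_t,2e_t)$.*

*(ii) Assume (2) with $\beta<1$ and steady exploration. Let $g(t)=t^{-a}(\log t)^b$ with $a>0$, $b\ge0$. If $e_t=O(g(t))$, then $\|G_t^+\|=O(g(t))$.*

*Proof.* If $\mu\ge0$ and $G_t\le\mu u_t$, then (4) and (5) give
$$(G_{t+1}-\mu u_{t+1})(x_t)\le(1-\tau_t)(G_t-\mu u_t)(x_t)+\tau_t(e_t-\mu/2).\tag{6}$$
This proves (i).

For (ii), put $q=1-1/(8U)$ and choose $\varepsilon>0$ with $q(1+\varepsilon)^a<1$. For large $k$, let $t_k=\lceil(1+\varepsilon)^k\rceil$ and $I_k=[t_k,t_{k+1})$. By steadiness, the rates of each pair over $I_k$ sum to at least a constant times $t_k^{1-\beta}$. Hence eventually $\Pi_x(I_k)\le1/2$ for all $x$.

Iterate (6) over $I_k$ with $\mu=\max(\mu_{t_k},4\max_{I_k}e_t)$. This gives $G_{t_{k+1}}-\mu u_{t_{k+1}}\le-\mu/8$, and so
$$\mu_{t_{k+1}}\le q\max\big(\mu_{t_k},Cg(t_k)\big).$$
Since $q\,g(t_k)\le g(t_{k+1})$ for large $k$, the ratio $\mu_{t_k}/g(t_k)$ is bounded. Part (i) covers the intermediate times. ∎

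**Lemma 4.** *Assume (P). If the kernel is degenerate or $\|v_t\|=o(B_t^2)$, then $Q_t\to Q^*$. This holds for any nonnegative tables $v_t$.*

*Proof.* For the degenerate kernel, $d_t=0$. Otherwise Lemma 1(i) gives $\limsup d_t/B_t\le C\kappa(-L)$ for every $L$. In both cases, $d_t=o(B_t)$.

*Step 1: upper bound.* Let $\chi_t=r_t+\gamma\max_aQ^\delta(s_t',a)+\delta-Q^\delta(x_t)$. By (P), $\langle\chi\rangle_t\to0$. Since $d_t\ge0$, the table $W_t=Q_t-Q^\delta-\langle\chi\rangle_t$ satisfies
$$W_{t+1}(x_t)\le(1-\tau_t)W_t(x_t)+\tau_t\big[\|W_t^+\|+\|\langle\chi\rangle_t\|-\delta\big].$$
Thus $\|W_t^+\|$ is eventually nonincreasing, and $Q_t$ is bounded above.

*Step 2: lower bound.* The table $G_t=\langle\xi\rangle_t-\Delta_t$ obeys
$$G_{t+1}(x_t)=(1-\tau_t)G_t(x_t)+\tau_t\big[\gamma V^*(s_t')-\gamma\max_aQ_t(s_t',a)+d_t\big].\tag{7}$$
Since $V^*(s)-\max_aQ_t(s,a)\le(-\Delta_t)^\vee(s)$, inequality (5) holds with $e_t=\|\langle\xi\rangle_t\|+d_t=o(B_t)$. Let $\bar\mu_t=\max(1,\mu_{t_0},\dots,\mu_t)$. Step 1 and $-\Delta_t\le U\mu_t+\|\langle\xi\rangle_t\|$ give $B_t\le C\bar\mu_t$. Hence $2e_t\le\bar\mu_t$ for large $t$. By Lemma 3(i), $\bar\mu_t$ is eventually constant. So $Q_t$ is bounded, and $d_t\to0$.

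*Step 3: the limit.* Let $\overline Q$ and $\underline Q$ be the entrywise upper and lower limits of $Q_t$. For each $\varepsilon>0$, eventually $y_t\le r_t+\gamma\max_a\overline Q(s_t',a)+\varepsilon$. Averaging and using (P) gives $\overline Q\le H\overline Q$, and therefore $\overline Q\le H^n\overline Q\to Q^*$. As $d_t\to0$, the same argument gives $\underline Q\ge H\underline Q$ and $\underline Q\ge Q^*$. ∎

**Lemma 5.** *Assume (P) and the recursions (1). If $\rho_t(x)[1+\langle r^2\rangle_t(x)]\to0$ for all $x$, then $Q_t\to Q^*$.*

*Proof.* Expanding (1) shows that, at $x_t$ and for any real $q$,
$$\sigma_{t+1}^2+(Q_{t+1}-q)^2=(1-\tau_t)\big[\sigma_t^2+(Q_t-q)^2\big]+\tau_t(y_t-q)^2.\tag{8}$$
Take $q=0$ and use $|y_t|\le|r_t|+\|Q_t\|$ to get $\sigma_t^2\le C(B_t^2+\langle r^2\rangle_t)$. Since $\omega_t\ge\omega_0$, we have $\|v_t\|=o(B_t^2)$, and Lemma 4 applies. ∎

**Lemma 6.** *Let the kernel be non-degenerate, and let $x=(s,a)$ be exposed through a pair $x^-$ at which (P) holds. Suppose there are intervals $I_k=[t_k,t_k')$ with*
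$$t_k\to\infty,\qquad\Pi_{x^-}(I_k)\le\tfrac12,\qquad\min_{t\in I_k}v_t(x)\to\infty .$$
*Then $Q_t$ does not converge to $Q^*$.*

*Proof.* Suppose it does. By Lemma 1(ii), there is $\varepsilon>0$ such that, on $I_k$ for large $k$,
$$y_t-Q^*(x_t)\le\xi_t+\|\Delta_t\|-\varepsilon\mathbf 1\{s_t'=s\}.$$
Put $\theta_k=\Pi_{x^-}(I_k)$. The contribution of $I_k$ to a running average at $x^-$ is $\langle f\rangle_{t_k'}-\theta_k\langle f\rangle_{t_k}$. Hence (P) gives
$$\Delta_{t_k'}(x^-)-\theta_k\Delta_{t_k}(x^-)\le o(1)-\varepsilon(1-\theta_k)P(s\mid x^-).$$
The left side tends to zero, while the right side is eventually below a negative constant. This is a contradiction. ∎

To apply Lemma 6, we use the following consequences of (1). First, $v_t\ge\rho_t\sigma_t^2$. Second, an update with rate $\lambda$ retains at least the fraction $(1-\lambda)^2$ of $\rho$ and the fraction $1-\lambda$ of $\sigma^2$. Third, on any path where $Q_t$ is bounded,
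$$(y_t-Q_t(x_t))^2\ge r_t^2/2-C.\tag{9}$$

## Appendix C. Proofs of the Exact Conditions

### C.1 Proof of Theorem 1

Under condition 4, both $R(x)$ and $R(x)^2$ have tails $O(z^{-2})$. Lemma 2(i) gives (P) and convergence of $\langle r^2\rangle_t$. By (E1), $\rho_t\to0$. Lemma 5 proves the first claim.

For the converse, let $x$ be the exposed pair at which condition 4 fails. For $k\ge1$, choose $z_k>0$ such that, with $p_k=\mathbb P(|R(x)|>z_k)$,
$$z_k^2\ge2\cdot8^k,\qquad z_k^4p_k\ge128^k .$$
All other pairs use $\lambda_n=1/(n+1)$, so (P) holds at $x^-$ by Lemma 2(ii). The rates at $x$ are chosen in rounds. Round $k$ has four phases:

1. Make one update with rate $1/(k+1)$.
2. Use the rate $8^k/z_k^2$ up to and including the first reward with $|r_t|>z_k$.
3. Make one update with rate $2^{-k}$.
4. Use the rate $2^{-t-2}$ at any visit time $t$, until the interval $I_k$ spent in this phase satisfies $\Pi_{x^-}(I_k)\le1/2$.

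These rates depend only on the past, and every phase ends almost surely. Phase 1 makes their sum infinite. The number of visits in phase 2 is geometric with mean $1/p_k$, so its expected sum of squared rates is $64^k/(z_k^4p_k)\le2^{-k}$. The squared rates of the other phases are summable. The rates are therefore Robbins–Monro.

Consider a path on which $Q_t\to Q^*$, and let $k$ be large. By (9), phase 2 ends with
$$\sigma^2\ge\tfrac12\,\frac{8^k}{z_k^2}\Big(\frac{z_k^2}2-C\Big)\ge\frac{8^k}8 .$$
After phase 3, $\sigma^2\ge8^k/16$ and $\rho\ge4^{-k}$. Since $\Pi_x(I_k)\ge1/2$, we get $v_t(x)\ge2^k/128$ throughout $I_k$. This contradicts Lemma 6. ∎

### C.2 Proof of Theorem 2

(a) Lemma 2(i) gives (P), and $\rho_n\to0$ by (E1). Fix a pair and put $Z_n=\langle r^2\rangle_n$. By Lemma 5, it suffices to show $\rho_nZ_n\to0$. We have
$$\rho_nZ_n\le(1-\lambda_n)\rho_{n-1}Z_{n-1}+\lambda_n^2Z_{n-1}+\lambda_n\rho_nR_n^2 .$$
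By (E1), we only need the last two terms to be summable.

Summing $\rho_n\le(1-\lambda_n)\rho_{n-1}+\lambda_n^2$ gives $\sum\lambda_n\rho_{n-1}<\infty$, and hence $\sum\lambda_n\rho_n<\infty$. The last term has conditional mean $\lambda_n\rho_n\mathrm ER_1^2$, so it is summable almost surely.

For deterministic rates, $\mathrm EZ_n\le\mathrm ER_1^2$, so $\sum\lambda_n^2Z_{n-1}$ has finite expectation. For nonincreasing rates,
$$\lambda_{n+1}Z_n\le\lambda_nZ_{n-1}-\lambda_n^2Z_{n-1}+\lambda_n^2R_n^2 .$$
Telescoping gives $\sum\lambda_n^2Z_{n-1}\le\sum\lambda_n^2R_n^2$. The latter series converges because its conditional means are summable.

(b) Divide the visits into consecutive blocks, where block $k\ge1$ has $n_k$ visits with rate $1/n_k$. By the strong law, we can choose $n_k\ge2^k$ increasing and so large that each of the following fails with probability at most $2^{-k}$:
$$\max_{j\le n_k}\Big|\sum_{i\le j}(f_i-\mathrm Ef_1)\Big|\le2^{-k}n_k,\qquad\frac1{n_k}\sum_{i\le n_k}R_i^2\ge32^k .$$
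The first is required at every pair, with $f$ the reward or any successor indicator. The second is required at every pair of infinite variance. Then $\sum\lambda_n=\infty$, and $\sum\lambda_n^p=\sum n_k^{1-p}<\infty$ for $p>1$.

By Borel–Cantelli, the inequalities hold for the observations of all sufficiently late blocks. The first makes $\sum\lambda_n(f_n-\mathrm Ef_1)$ converge. Thus (P) holds by (E2), and $Q$-Learning converges by Lemma 4.

Over each block, the product of the factors $1-\lambda_n$ is at least $1/4$. Suppose $Q_t$ is bounded, and consider a pair of infinite variance. By (9), throughout block $k+1$ for large $k$,
$$\rho\ge\rho_0\,16^{-k-1},\qquad\sigma^2\ge\tfrac1{16}\big(32^k/2-C\big).$$
Hence $v_t\to\infty$ at this pair. If it is exposed, Lemma 6 rules out convergence to $Q^*$.

For the last claim, let $W_t=Q_t-\langle r\rangle_t$. Then
$$|W_{t+1}(x_t)|\le(1-\tau_t)\|W_t\|+\tau_t\gamma(\|W_t\|+C).$$
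As $\gamma<1$, the table $Q_t$ is bounded. So $v_t\to\infty$ at all pairs, and all test statistics tend to zero. Continuity of $\kappa$ at zero makes the weights asymptotically uniform. Step 3 of Lemma 4 now applies with the average over actions in place of the maximum. The corresponding operator is a monotone contraction whose fixed point is the action-value table of the uniform policy. ∎

### C.3 Proof of Theorem 3

We first find the order of $\rho_n$. For $\beta<1$,
$$\frac{\rho_n}{\lambda_n}=\big(1-2\lambda_n+o(\lambda_n)\big)\frac{\rho_{n-1}}{\lambda_{n-1}}+\lambda_n,$$
so $\rho_n/\lambda_n\to1/2$. For $\beta=1$, we have $\prod_{j=2}^n(1-\lambda_j)\asymp n^{-c}$, and unrolling (1) gives $\rho_n\asymp n^{-2c}\sum_{j\le n}j^{2c-2}$. Thus $\rho_n\asymp\bar\rho_n$, where the decreasing sequence $\bar\rho_n$ equals
$$n^{-\beta},\qquad n^{-1}\log(n+1),\qquad n^{-2c}$$
in the three cases defining $\psi$. In each case, $b_n=(\lambda_n\bar\rho_n)^{-1/2}$ satisfies $\psi(b_n)\asymp n$.

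(a) Lemma 2(ii) gives (P). By Lemma 5, it remains to show $\bar\rho_nZ_n\to0$, where $Z_n=\langle r^2\rangle_n$.

For $\beta<1$, monotonicity of the rates gives $\lambda_nZ_n\le\langle\tau r^2\rangle_n$. This tends to zero, because $\lambda_n|R_n|\to0$ and $\langle|r|\rangle_n$ converges by Lemma 2.

For $\beta=1$, the sequence $b_n$ is regularly varying with index greater than $1/2$, so $\sum_{n\ge N}b_n^{-2}\le CNb_N^{-2}$. Splitting at the first $N$ with $b_N\ge z$ gives
$$\sum_n\min(1,z^2/b_n^2)\le C(1+\psi(z)).$$
Consequently, $\sum R_n^2/b_n^2<\infty$ almost surely. Now apply (E1) to
$$\bar\rho_nZ_n\le(1-\lambda_n)\bar\rho_{n-1}Z_{n-1}+R_n^2/b_n^2 .$$

(b) For every $K>0$, we have $\psi(Kb_n)=O(n)$, so $\sum_n\mathbb P(|R_n|>Kb_n)=\infty$ at the exposed pair $x$. By independence, $\limsup|R_n|/b_n=\infty$ almost surely. Suppose that $Q_t\to Q^*$.

If $\beta<1$, then $b_n\asymp1/\lambda_n$. By (9), the increments of $Q_t(x)$ are unbounded, a contradiction.

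If $\beta=1$, then
$$\rho_n\sigma_n^2\ge\rho_n\lambda_n(1-\lambda_n)(R_n^2/2-C),$$
which tends to infinity along a subsequence. Let $t_k$ be the times just after these visits, and let $I_k=[t_k,Kt_k)$ for an integer $K$. By steadiness, all visit counts at a large time $t$ lie in $[\varepsilon t,t]$.

The rates of $x^-$ over $I_k$ therefore sum to at least $c\log(\varepsilon K)-o(1)$. For a large fixed $K$, this gives $\Pi_{x^-}(I_k)\le1/2$. The rates of $x$ over $I_k$ sum to at most $c\log(K/\varepsilon)+o(1)$, so $\rho\sigma^2$ at $x$ loses at most a constant factor. Finally, (P) holds at $x^-$ by Lemma 2(ii), as all rewards have finite mean. This contradicts Lemma 6. ∎

## Appendix D. Proof of Theorem 4

Lemma 2 gives (P), and both algorithms converge by Theorem 3. In particular, their maximizing actions are optimal for large $t$.

**Noise.** Fix a pair with $\varsigma>0$. We claim that almost surely
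$$0<\limsup_n\frac{|\langle\xi\rangle_n|}{\sqrt{\lambda_n\log n}}<\infty.\tag{10}$$
At pairs with $\varsigma=0$, the average is identically zero.

We use the strong approximation of Komlós et al. (1976) and Major (1976). Centered i.i.d. variables $\xi_n$ with variance $\varsigma^2$ and a finite moment of order $p>2$ can be coupled with i.i.d. $\mathcal N(0,\varsigma^2)$ variables $\tilde\xi_n$ such that $F_n=\sum_{i\le n}(\xi_i-\tilde\xi_i)=o(n^{1/p})$ almost surely.

With $p=2/\beta$, we get $F_n=o(\lambda_n^{-1/2})$. The sequence $D_n=\langle\xi-\tilde\xi\rangle_n-\lambda_nF_n$ satisfies
$$D_n=(1-\lambda_n)D_{n-1}+\big[(1-\lambda_n)\lambda_{n-1}-\lambda_n\big]F_{n-1}.$$
The bracket is $O(\lambda_n^2)$, so (E3) gives $\langle\xi-\tilde\xi\rangle_n=O(\sqrt{\lambda_n})$. It thus suffices to prove (10) for $\tilde\xi$.

The variable $\langle\tilde\xi\rangle_n$ is Gaussian with variance at most $\varsigma^2\rho_n=O(\lambda_n)$, and Borel–Cantelli gives the upper bound. For the lower bound, split the visits into blocks whose rates sum to a number in $[1,2]$. Block $j$ ends at $n_j\asymp j^{1/(1-\beta)}$. Let $\theta_j$ be the product of $1-\lambda_n$ over that block. The variables $\langle\tilde\xi\rangle_{n_j}-\theta_j\langle\tilde\xi\rangle_{n_{j-1}}$ are independent centered Gaussians with variances at least $\varepsilon\lambda_{n_j}$. By the second Borel–Cantelli lemma, they exceed $\sqrt{\varepsilon\lambda_{n_j}\log j}$ infinitely often. This proves (10).

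**Deficit.** Apply (8) with $q=Q^*(x)$. We have $y_t-Q^*(x_t)=\xi_t+o(1)$, and Lemma 2(ii) gives $\langle\xi^2\rangle_t(x)\to\varsigma^2(x)$. Hence $\sigma_t^2(x)\to\varsigma^2(x)$. Since $N_t(x)\asymp t$,
$$\|v_t\|=O(t^{-\beta}),\qquad v_t(x)\asymp t^{-\beta}\ \text{ if }\varsigma(x)>0.\tag{11}$$
For $0<\nu'\le\nu$, we have $\kappa(-z)\le Cz^{-\nu'}$ for all $z>0$. Lemma 1(i) gives
$$d_t\le Ct^{-\beta\nu'/2}\sum_{a:\,g_a>0}g_a^{1-\nu'} .$$
The gaps $g_a$ are bounded, so $d_t=O(t^{-\beta\min(\nu,1)/2})$. With unique optimal actions, the nonzero gaps are also eventually bounded away from zero, and $d_t=O(t^{-\beta\nu/2})$.

**Part (a).** By (7), $G_t=\langle\xi\rangle_t-\Delta_t$ satisfies (5) with $e_t=\|\langle\xi\rangle_t\|+d_t=O(h(t))$. So does $-G_t$, because $\max_aQ_t(s,a)-V^*(s)=\Delta_t^\vee(s)$ for large $t$. Apply Lemma 3(ii) to both, with $g$ the dominant term of $h$, and use (10).

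**Part (b).** The table $J_t=Q_t^{\mathrm{ME}}-Q_t$ starts at zero and obeys
$$J_{t+1}(x_t)=(1-\tau_t)J_t(x_t)+\tau_t\big[\gamma\max_aQ_t^{\mathrm{ME}}(s_t',a)-\gamma\max_aQ_t(s_t',a)+d_t\big].$$
By induction, $J_t\ge\langle d\rangle_t\ge0$. For large $t$, the difference of the maxima is at most $J_t^\vee(s_t')$. Lemma 3(ii) with $e_t=d_t$ gives both bounds.

**Part (c).** Let $x=(s,a)$ be the exposed pair. Lemma 1(ii) and (11) give $d_t\ge\varepsilon t^{-\beta\nu/2}\mathbf 1\{s_t'=s\}$ for large $t$. Since $t^{-\beta\nu/2}$ decreases, (P) yields
$$J_t(x^-)\ge\langle d\rangle_t(x^-)\ge\varepsilon t^{-\beta\nu/2}\big[P(s\mid x^-)-o(1)\big].$$

**Part (d).** If $\nu<1$, part (a) for the degenerate kernel gives $\|Q_t^{\mathrm{ME}}-Q^*\|=O(t^{-\beta/2}\sqrt{\log t})=o(h(t))$. The claim then follows from (c).

If $\nu\ge1$, then $h(t)\asymp t^{-\beta/2}\sqrt{\log t}$ and $d_t=o(h(t))$. Suppose $\|\Delta_t\|=o(h(t))$. Then the bracket in (7) is $o(h(t))$, and (E3) gives $\|\langle\xi\rangle_t-\Delta_t\|=o(h(t))$. This contradicts (10). ∎

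## Appendix E. Proof of Theorem 5

In either case, Lemma 2 gives (P), $\tau_tr_t\to0$, and convergence of $\langle|r|\rangle_t$. Hence $\langle\tau r^2\rangle_t\to0$. Also $\langle\tau\rangle_t\to0$. From (3) and $(y_t-Q_t(x_t))^2\le2r_t^2+CB_t^2$, we obtain
$$v_t\le o(1)+2\langle\tau r^2\rangle_t+CB_t^2\langle\tau\rangle_t=o(B_t^2).$$
Lemma 4 proves convergence.

For the converse, (9) shows that convergence with vanishing rates requires $\tau_tr_t\to0$. In case (ii), an infinite moment of order $1/\beta$ gives $\limsup\lambda_n|R_n|=\infty$ almost surely, by Borel–Cantelli.

In case (i), let the tail condition fail at $x$, and choose $z_k>0$ with $z_k^2\,\mathbb P(|R(x)|>z_k)\ge2^k$. In round $k$, update $x$ once with rate $1/(k+1)$. Then use the rate $1/z_k$ up to and including the first reward with $|r_t|>z_k$. The expected sum of squared rates in this second phase is at most $2^{-k}$. With $\lambda_n=1/(n+1)$ at the other pairs, the rates are Robbins–Monro, but $\tau_t|r_t|>1$ at the end of every round. ∎
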